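# Bayes-Mixtures with Occam Weights Self-Optimize Incomputably Slowly in Ergodic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes-optimal policy $p^\xi$ for a countable mixture $\xi$ of ergodic Markov decision processes (MDPs) is self-optimizing. We determine its speed when the mixture contains all rational, or all computable, ergodic MDPs on a fixed state space, with the Occam weights $2^{-K(\nu)}$. The answer is $\varepsilon(m)=\sum_{j\ge m}2^{-K(j)}$, which tends to zero more slowly than every computable rate. In each environment, the average regret at horizon $m$ is $O(\varepsilon(m))$. For every $\eta>0$ there is a fixed environment in which it exceeds $\varepsilon(m)^{1+\eta}$ infinitely often. Three states and two actions suffice, and the result holds for every universal Turing machine. No prior over ergodic MDPs that dominates the Occam weights has a computable rate. Corresponding bounds hold for quadratically discounted values. In contrast, if no state of the true environment can be avoided, every prior gives average regret $O(\sqrt{\ln m/m})$.

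## 1 Introduction

**Self-optimizing Bayes policies:** Hutter [Hut02] proved that the Bayes-optimal policy $p^\xi$ for a countable class $\mathcal M$ is Pareto-optimal, and that it is self-optimizing whenever some policy is. His main application is to ergodic MDPs. For finite $\mathcal M$ he obtains average regret $O(m^{-1/3})$ at horizon $m$. For infinite $\mathcal M$ he obtains convergence without a rate. The same paper suggests a class, the ergodic MDPs with rational or computable transition probabilities. It also suggests weights, $w_\nu\sim2^{-K(\nu)}$, where $K$ is Kolmogorov complexity.

**The question:** How fast does $p^\xi$ learn if both suggestions are followed? One might expect a polynomial rate, with a constant depending on the complexity of the true environment. The problem has finitely many parameters, the truth has positive weight, and non-Bayesian algorithms achieve such a rate in every ergodic MDP [JOA10].

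**Main new results:** We show that the speed is $\varepsilon(m)=\sum_{j\ge m}2^{-K(j)}$, up to an arbitrarily small change in the exponent. This function decays on the scale of the inverse Busy Beaver function. The lower bound holds in an environment that does not depend on $m$. That environment belongs to a finite list which does not depend on the universal machine. With three states and two actions, the list has eight members. Adding prior weight to other ergodic MDPs cannot restore a computable rate.

**Idea of the proof:** An ergodic MDP may have a trap that lasts longer than $m$ cycles. Large numbers can have short descriptions, so such MDPs have total weight about $\varepsilon(m)$. After $n$ disappointing trials of an action, the posterior probability that it is good is exponentially small in $n$. The risk that one more trial leads into a trap is at least $\varepsilon(m)/\mathrm{poly}(n)$. This suggests that exploration stops after order $\ln(1/\varepsilon(m))$ trials.

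The difficulty is that the prior also contains environments in which further trials give warning of a danger elsewhere. Their weight relative to the traps depends on the machine. We construct a situation in which such warnings are almost worthless.

**Earlier work:** Orseau [Ors10] showed that universal Bayesian agents can stop exploring in the class of all computable environments. Leike and Hutter [LH15] deter exploration by a threat of permanent punishment, using specially chosen universal priors. Theirs is the closest precedent for our traps. Here all environments are ergodic MDPs, $p^\xi$ does converge, and the machine is arbitrary. That universal priors are slow to rule out unprecedented disasters is used for safety in [CH20, EC26]. Fruit, Pirotta and Lazaric [FPL18] point out that natural priors on MDPs have unbounded bias span, which obstructs known regret bounds for posterior sampling.

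For exact Bayes policies in bandit-like problems, [Lat16, FH26] give frequentist guarantees, and [FH26] also gives a specially constructed prior that fails. Komiyama [Kom22] shows that Bayes-optimal best-arm identification can have polynomial rather than exponential error, because an early underestimate goes uncorrected. Our change of measure follows [LR85, BK97], and our base environment is a variant of the chain problem [Str00].

**Contents:** Section 2 gives the model and the properties of the weights. Section 3 constructs the environments and a cautious policy. Section 4 shows that every policy either learns slowly or can be improved by caution. Sections 5 and 6 derive the speed of $p^\xi$ for average and discounted values. Section 7 treats environments without avoidable states, and Section 8 concludes.

## 2 Ergodic Environments and Occam Weights

**The agent model:** Fix finite sets $\mathcal X$ of states and $\mathcal Y$ of actions, with $|\mathcal Y|\ge2$, an initial state $x_0$, and rewards $r:\mathcal X\to[0,1]$. An MDP $\nu$ is a table with one probability row $\nu_z$ on $\mathcal X$ for each pair $z=(x,y)$. In cycle $i$ the agent chooses $y_i$, observes $x_i\sim\nu_{(x_{i-1},y_i)}$, and receives $r(x_i)$. As in [Hut02], $\nu$ is *ergodic* if every state can be reached from every other state. Such MDPs are also called communicating.

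We assume that **some state $\dagger\ne x_0$ has a reward that is neither minimal nor maximal.** After rescaling,
$$\min r=0\;<\;s:=r(\dagger)\;<\;1=\max r .$$

Let $V_{1h}^{p\nu}$ be the expected reward of policy $p$ in cycles $1,\dots,h$, and let $V_{1h}^{*\nu}$ be its maximum over $p$. The *regret* is $R_h^{p\nu}:=V_{1h}^{*\nu}-V_{1h}^{p\nu}$.

We write $Pf=\sum_xP(x)f(x)$ and measure distances between rows in $\ell^1$. Positive constants $c,C$ may change from line to line. They may depend on the fixed data, the prior, the machine and the accuracy parameter $\eta$, but never on horizons or policies.

**Gaps:** Given $g\in\mathbb R$ and $u:\mathcal X\to\mathbb R$, define the gaps $\Delta(x,y):=g+u(x)-\nu_{(x,y)}(r+u)$. Telescoping gives, for every policy and initial state,
$$V_{1h}^{p\nu}=hg-\mathbf E\sum_{i=1}^h\Delta(x_{i-1},y_i)+u(x_0)-\mathbf E\,u(x_h).\tag{1}$$

Let $\nu$ be ergodic, with optimal gain (long-run average reward) $g_\nu^*$. Its diameter $D_\nu$ is the largest, over pairs of states, of the least expected travel time. For $g=g^*_\nu$ there is a $u$ with $\max u-\min u\le D_\nu$ whose gaps $\Delta_\nu$ are non-negative and vanish for some action in each state [Put94, BT09]. If the entries of size at least $\theta$ connect all states, then repeatedly attempting a shortest path shows $D_\nu\le|\mathcal X|\theta^{-|\mathcal X|}$.

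**A fast non-Bayesian policy:** Run UCRL2 with confidence parameter $1/m$ in an ergodic $\nu$. For any initial state and $h>1$, with probability at least $1-1/m$ its total reward is at least
$$hg^*_\nu-34D_\nu|\mathcal X|\sqrt{|\mathcal Y|h\ln(hm)}$$
[JOA10, Thm. 2]. We apply this with the reward of the current state, which changes the sum by at most one. By (1),
$$R_h^{\mathrm{UCRL2},\nu}\le CD_\nu\sqrt{h\ln(hm)}+h/m.\tag{2}$$

**The mixture:** Let $\mathcal M$ be countable, with positive weights $w_\nu$ summing to one. The mixture value is $V_{1h}^{p\xi}=\sum_\nu w_\nu V_{1h}^{p\nu}$. Let $p_m^\xi$ be any deterministic maximizer of $V_{1m}^{p\xi}$. The value difference relation [Hut02, Lemma 1] states that, for every policy $\tilde p$ and every $\mu\in\mathcal M$,
$$R_m^{p_m^\xi\mu}\le\frac1{w_\mu}\sum_\nu w_\nu R_m^{\tilde p\nu}.\tag{3}$$

**Definition 1 (Occam and dominant priors).** *Let $K$ be prefix complexity. A prior is* Occam *if $c2^{-K(\nu)}\le w_\nu\le C2^{-K(\nu)}$ on one of the following classes:*

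- *all ergodic MDPs with rational entries, where $K(\nu)$ is the complexity of the table;*
- *all ergodic MDPs with computable entries, where $K(\nu)$ is the least complexity of an algorithm approximating the table to any requested precision.*

*A prior on a countable class of ergodic MDPs is* dominant *if every rational ergodic table $\nu$ has $w_\nu\ge c2^{-K(\nu)}$.*

Occam priors are dominant, and neither notion depends on the universal machine. We use the standard facts [LV08] that $K(n)\le2\log_2n+O(1)$, that $K$ is subadditive up to a constant, and that for partial computable $\varphi$,
$$\sum_{i:\varphi(i)=j}2^{-K(i)}\le C_\varphi2^{-K(j)}.\tag{4}$$

A *computable rate* is a computable non-increasing sequence of positive rationals tending to zero. Put
$$\varepsilon(m):=\sum_{j\ge m}2^{-K(j)},\qquad\theta:=m^{-1/(8|\mathcal X|)}.$$
Let $L(m)$ be the total weight of the MDPs with an entry in $(0,\theta)$. Let $W(m)$ be the total weight of those with an entry in $(m^{-3},\theta)$. Call $m$ *regular* if $W(m)\le\varepsilon(m)^2$.

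**Lemma 1 (Tail weights).**

*(i) We have $\varepsilon(m)\to0$ and $\varepsilon(4m)\ge c\,\varepsilon(m)$. For every computable rate $\psi$, eventually $\varepsilon(m)\ge c_\psi/\ln^2(1/\psi(m))$. In particular, eventually $\varepsilon(m)\ge c/(\ln\ln\ln m)^2$.*

*(ii) For an Occam prior, $L(m)\le C\varepsilon(m)$.*

*(iii) For any prior, only $O(\ln^4N)$ of the blocks $[2^{2^i},2^{2^{i+1}})$, $i\le N$, contain a horizon that is not regular.*

**Proof:** (i) The first two claims follow from Kraft's inequality and $K(4j)\le K(j)+O(1)$. Let $j_i$ be the least $j$ with $\psi(j)\le2^{-i}$. Then $2^{-K(j_i)}\ge c_\psi/i^2$, and $j_i>m$ for $i=\lfloor\log_2(1/\psi(m))\rfloor+1$. For the last claim, take $\psi(m)$ of order $1/\ln\ln m$.

(ii) Fix a position in the table. Given a description of $\nu$, search for a positive rational lower bound $q$ on that entry, and output $\lceil q^{-8|\mathcal X|}\rceil$. If the entry lies in $(0,\theta)$, this procedure halts with output at least $m$. Apply (4) and sum over positions.

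(iii) A number $q$ lies in $(m^{-3},\theta)$ only if $\frac13\ln\frac1q<\ln m<8|\mathcal X|\ln\frac1q$. Each MDP therefore contributes to $W$ in a bounded number of blocks, and the block maxima of $W$ have a finite sum. By (i), each of the first $N$ blocks that contains an irregular horizon has maximum at least $c/\ln^4N$. ∎

## 3 Chains, Shortcuts and a Cautious Policy

Write $S:=\mathcal X\setminus\{\dagger\}=\{1,\dots,d\}$, with $r(1)=0$ and $r(d)=1$. Fix $\eta\in(0,1)$. Nothing in this section depends on the prior.

**Lemma 2 (A chain in which every step is needed).** *There are rational distributions $G_1,\dots,G_d,B$, each with support $S$, such that:*

*(i) the Markov chain with rows $G_x$ has gain $g>s$;*

*(ii) replacing one or more of its rows by $B$ gives gain less than $s$.*

So if one step of the chain turns out to lead into $\dagger$, avoiding that step is worse than staying in $\dagger$ forever. This is why warnings will be worthless.

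**Proof:** Let $e_x$ be the point mass at $x$. Start with
$$G_1=(1-q)e_1+qe_2,\quad G_x=e_{x+1}\ \ (1<x<d),\quad G_d=(1-q^2)e_d+q^2e_1,\quad B=e_1.$$
All the chains in question reach state 1 from everywhere, so each has a single recurrent class. The chain in (i) has gain at least $q^{-2}/(q^{-2}+q^{-1}+d)$.

A chain in (ii) either stays in state 1, or collects at most $d$ between stays in state 1 of mean length $1/q$. Its gain is at most $dq$.

Choose a small rational $q$, and then mix every row with a small rational amount of the uniform distribution on $S$. The strict inequalities persist, because the gain is continuous at chains with a single recurrent class. ∎

**Base environments:** Choose $b>0$ such that all entries of $G_x$ and $B$ on $S$ are at least $2b$. Given $\sigma:S\to\mathcal Y$, call $(x,\sigma(x))$ a *main pair*, and call the other pairs in $S\times\mathcal Y$ *side pairs*. The MDP $\rho_\sigma$ has row $G_x$ at $(x,\sigma(x))$ and row $B$ everywhere else. It never enters $\dagger$ and serves only as a reference.

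Let $u$ solve $g+u(x)=G_x(r+u)$ on $S$. Define
$$f:=r+u\ \text{ on }S,\qquad f(\dagger):=\max_Sf,\qquad a_x:=G_xf=g+u(x).$$
By (1), replacing $G_x$ by a row $P$ with support $S$ changes the gain by a positive multiple of $Pf-a_x$. Hence $Bf<a_x$. In particular $f$ is not constant on $S$, so $a_x<\max f$. By compactness and lower semicontinuity, the following minimum over distributions $P$ on $\mathcal X$ is attained, and it is positive and finite:
$$I_x:=\min\{\mathrm{KL}(B\|P):Pf\ge a_x\}.$$

**Shortcut environments:** For a side pair $z=(x,y)$, let $\mu_{\sigma,z}$ be $\rho_\sigma$ with row $z$ replaced by a rational row $P_x$ that is positive on all of $\mathcal X$. We choose $P_x$ so that
$$\mathrm{KL}(B\|P_x)<(1+\eta)I_x\qquad\text{and}\qquad g^*_{\mu_{\sigma,z}}>g.\tag{5}$$

To do so, take a minimizer for $I_x$ and move any mass at $\dagger$ to a maximizer of $f$ in $S$. This preserves $Pf$ and does not increase the divergence. Shift the row slightly further towards that maximizer, so that $Pf>a_x$. The chain that uses $P$ at $x$ now has gain above $g$. Both strict inequalities survive a small perturbation to a positive rational row.

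The $\mu_{\sigma,z}$ form a finite set $\mathcal F_\eta$ of rational ergodic MDPs. For three states and two actions there are eight of them.

**Tolerances:** By compactness and lower semicontinuity there is $\zeta>0$ such that, for all $x\in S$, we have $Bf<a_x-\zeta$ and
$$Pf>a_x-\zeta\quad\Longrightarrow\quad\mathrm{KL}(B\|P)\ge I_x/(1+\eta).\tag{6}$$
Given $\sigma$, call $\nu$ *tame* if $\nu_zf\le a_x-\zeta$ for every side pair $z=(x,y)$. Choose $\delta\in(0,b)$ with the following properties.

- **(T1)** Every row $P$ within $\delta$ of $B$ has $Pf\le a_x-\zeta$ for all $x\in S$.
- **(T2)** Suppose $\nu$ is tame, and its main rows are supported on $S$ and lie within $3\delta$ of the $G_x$. Then the gain $g'$ of $\sigma$ exceeds $s$. Moreover, there is a uniformly bounded $u'$ such that the gaps for $(g',u')$ are zero at main pairs, non-negative at side pairs, and at least $g'-s$ at $\dagger$.
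- **(T3)** For each $x^*\in S$ there is $v:S\to[0,\infty)$ with $P(\cdot|S)(r+v)\le s+v(x)$ whenever $P$ is within $\delta$ of $B$, and whenever $x\ne x^*$ and $P$ is within $\delta$ of $G_x$.

Every sufficiently small $\delta$ works. This is clear for (T1).

For (T2), the normalized solution $(g',u')$ of the gain equation of $\sigma$ on $S$ depends continuously on the main rows. Extend it by $u'(\dagger):=\max_S(r+u')-s$. Then $r+u'$ is close to $f$, so the margin $\zeta$ makes the side gaps non-negative. Since $r+u'$ is maximal at $\dagger$, the gaps there are at least $g'-s$.

For (T3), consider the MDP on $S$ that offers $B$ everywhere and $G_x$ at each $x\neq x^*$. By Lemma 2 its optimal gain is below $s$. Its optimality equation gives the required inequalities strictly for the unperturbed rows, and they persist nearby.

**The cautious policy $\pi_\sigma$:** Follow $\sigma$ for a trial of $\ell:=\lceil\sqrt m\rceil$ cycles, with any fixed action at $\dagger$. The trial *passes* if $\dagger$ has not occurred, every main pair has been used at least $b\ell/2$ times, and the empirical main rows are within $2\delta$ of the $G_x$. After a pass, follow $\sigma$ forever. Otherwise start UCRL2 with confidence parameter $1/m$.

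**Lemma 3 (Regret of the cautious policy).** *Let $m$ be large. Suppose that either*

*(i) $\nu$ is ergodic and tame, and has no entry in $(0,\theta)$; or*

*(ii) all rows of $\nu$ over $S\times\mathcal Y$ are within $\delta/2$ of those of $\rho_\sigma$, and $\nu$ has no entry in $(m^{-3},\theta)$.*

*Then, from every initial state in $S$ and for all $h\le m^2$,*
$$R_h^{\pi_\sigma\nu}\le C(m+h)m^{-1/4}.$$

**Proof:** Under (ii), move every entry of size at most $m^{-3}$ to the largest entry of its row. By coupling, this changes the value of each policy by at most $|\mathcal X|h^2m^{-3}\le|\mathcal X|h/m$. The new MDP has no entry in $(0,\theta)$, and its rows over $S\times\mathcal Y$ are within $\delta$ of those of $\rho_\sigma$. Call such an MDP *near*. It is tame by (T1), and from any state of $S$ it moves to each state of $S$ with probability at least $b$.

We may thus assume that $\nu$ is tame, has no entry in $(0,\theta)$, and is ergodic or near. If it is ergodic, then $D_\nu\le|\mathcal X|m^{1/8}$, and (2) is within the claimed bound. The $\ell$ trial cycles and events of probability $O(1/m)$ also cost no more than that bound.

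*Case A: all main rows are supported on $S$ and within $3\delta$ of the $G_x$.* By (T2) and (1), $\sigma$ earns $g'$ per cycle and no policy earns more, up to additive constants. If $\nu$ is ergodic, both continuations of the trial are therefore good enough. If $\nu$ is near, the trial passes with probability at least $1-C\ell e^{-c\ell}$. This follows from the Azuma–Hoeffding inequality for the visit counts, and from Hoeffding's inequality for each sample size between $b\ell/2$ and $\ell$.

*Case B: otherwise.* Some main row is more than $3\delta$ from $G_x$, or gives $\dagger$ probability at least $\theta$. The trial passes with probability at most $C\ell e^{-c\ell}+(1-\theta)^{b\ell/2}\le1/m$. If $\nu$ is ergodic, (2) completes the proof.

It remains to treat a near $\nu$ that is not ergodic. The main row at some $x^*$ leads to $\dagger$ with probability at least $\theta$, so every state can be reached from every state of $S$. Hence $\dagger$ must be absorbing under all actions. The trial ends in $\dagger$ except with probability at most $(1-b\theta)^{\lfloor\ell/2\rfloor}\le1/m$. So $\pi_\sigma$ earns at least $s(h-\ell)-h/m$.

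We show that no policy earns much more. Take $v$ from (T3), and put $J:=(1+\max v)/\theta$. Let $U:=v+J$ on $S$ and $U(\dagger):=0$. For the main pair $z$ at $x^*$,
$$\nu_z(r+U)\le1+\max v+(1-\theta)J=J\le s+U(x^*).$$
For any other pair $z=(x,y)$ with $x\in S$, write $\lambda=\nu_z(\dagger)$. By (T3),
$$\nu_z(r+U)\le\lambda s+(1-\lambda)(s+U(x))\le s+U(x).$$
At $\dagger$ we have $\nu_z(r+U)=s$. All gaps for $(s,U)$ are thus non-negative, and (1) gives $V_{1h}^{*\nu}\le sh+C/\theta$. ∎

## 4 Fast Learning versus Balanced Pareto Optimality

Balanced Pareto optimality [Hut02, Thm. 3] says that no change to $p^\xi$ has weighted gains exceeding its weighted losses. The next lemma is our tool for finding such a change for any policy that learns quickly in $\mathcal F_\eta$.

**Lemma 4 (Slow or improvable).** *There is $\kappa>0$, independent of the prior, with the following property. Let the prior be dominant, let $m$ and $t\le\ln m$ be sufficiently large, and put*
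$$\omega:=W(m)+m^{-1/4}+e^{-t}+L(m)e^{-\kappa t}.$$
*Then every deterministic policy $p$ satisfies (a) or (b).*

*(a) In some $\mu\in\mathcal F_\eta$, the run of $p$ has*
$$\mathbf E_\mu\sum_{m/4\le i\le m/2}\Delta_\mu(x_{i-1},y_i)\ge c\,m\,e^{-(1+4\eta)t}.$$

*(b) There are $\beta\ge e^{-\eta t}$ and a policy $p'$, agreeing with $p$ at least until every action has been used, such that*
$$V_{1h}^{p'\xi}-V_{1h}^{p\xi}\ge\beta\Big[c\,m\,\varepsilon(m)t^{-3}\,\mathbf 1_{h\ge m}-C(m+h)\omega\Big]\qquad\text{for }h\le m^2.$$
*For all $h$, the left side is at least $-\beta h$.*

**Proof:** We give each pair $z$ an independent *stack* of i.i.d. outcomes with law $\nu_z$. The $i$-th use of $z$ reads its $i$-th entry. Write $\mathbf P_\nu$ for the law of the stacks. The *type* of a finite sequence is its empirical distribution.

*Step 1: Prescribing types.* Let $\alpha>0$ be a small constant. Obtain $n_0$ and $n_x$, $x\in S$, by rounding $\alpha t$ and $(1+\eta)t/I_x$ up to multiples of a common denominator of the entries of $B,G_1,\dots,G_d$. For small $\alpha$ and large $t$ we have $n_0\le bn_x$. Given $\sigma$, let $T$ be the event that

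- for every pair $(x,y)\in S\times\mathcal Y$, the first $n_0$ entries have type $G_x$;
- for every side pair $(x,y)$, the first $n_x$ entries have type $B$.

Put $\beta:=\mathbf P_{\rho_\sigma}(T)$. A sample of size $n_x$ from $B$ has type $B$ with probability at least $(n_x+1)^{-d}$, since this is the most likely type. Given that type, each symbol occurs at least $2bn_x$ times, so any prescribed first $n_0$ entries have probability at least $b^{n_0}$. The bound $b^{n_0}$ also holds for main pairs. Thus, for sufficiently small $\alpha$ and large $t$,
$$\beta\ge\Big(b^{n_0}\big(1+\max_xn_x\big)^{-d}\Big)^{d|\mathcal Y|}\ge e^{-\eta t}.$$

Likelihoods depend only on types. Hence every MDP $\nu$ satisfies
$$\mathbf P_\nu(T)=\beta\Lambda_\nu,\qquad\Lambda_\nu:=\exp\Big(-\sum_{z\text{ main}}n_0\,\mathrm{KL}(G_x\|\nu_z)-\sum_{z\text{ side}}n_x\,\mathrm{KL}(B\|\nu_z)\Big)\le1,\tag{7}$$
where $x$ is the state of $z$. Let $\mathbf Q_\sigma:=\mathbf P_{\rho_\sigma}(\cdot\,|\,T)$.

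*Step 2: Choosing $\sigma$.* The *leader* at $x\in S$ is the first action that $p$ uses $n_0$ times in $x$, or a default action if there is none. We claim that, for some $\sigma$,
$$\mathbf Q_\sigma(\text{the leader at every }x\text{ is }\sigma(x))\ge|\mathcal Y|^{-d}.\tag{8}$$

Under $\mathbf Q_\sigma$ the stacks are independent. Each stack at $x\in S$ has a head of length $n_0$, uniform among the sequences of type $G_x$. It has an independent tail, whose law depends only on $x$ and on whether the pair is main or side.

Now give each stack a head and both kinds of tail. Run $p$, reading the main tail for leaders and the side tail for other actions. This is well defined, because no tail at $x$ is read before the leader at $x$ is known. If this run has leaders $\sigma$, it coincides with the run in which the tails are assigned by $\sigma$ in advance. That run has law $\mathbf Q_\sigma$. So the probabilities in (8) sum over $\sigma$ to at least one, which proves the claim. Fix such a $\sigma$ and write $\mathbf Q=\mathbf Q_\sigma$.

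*Step 3: The two alternatives.* Let $\tau$ be the first cycle by the end of which every side pair $(x,y)$ has been used at least $n_x$ times. Let $H$ be the event that $T$ holds, $\tau<\infty$, and every main pair has been used at least $n_0$ times by cycle $\tau$. The history up to $\tau$ determines whether $H$ occurs. On $H$ we have $x_\tau\in S$.

For a side pair $z=(x,y)$, define two events:

- $U_z$: $T$ holds, and $z$ is used at most $n_x$ times up to cycle $m/2$.
- $O_z$: $H$ holds, $z$ is used in cycle $\tau$, and $z$ is used again after $\tau$ and no later than cycle $m/2$.

Suppose that $T$ holds, the leaders are $\sigma$, and no $U_z$ occurs. Then $H$ holds. The pair $z$ used in cycle $\tau$ is a side pair being used for the $n_x$-th time, so $O_z$ occurs. By (8), there is therefore a side pair $z=(x,y)$ with $\mathbf Q(U_z)\ge c$ or $\mathbf Q(O_z)\ge c$.

Let $\nu$ agree with $\rho_\sigma$ in all rows over $S\times\mathcal Y$ except $z$. Consider the first $n_x$ entries of stack $z$ together with the other stacks over $S\times\mathcal Y$. Given $T$, they have the same law under $\mathbf P_\nu$ as under $\mathbf Q$. They contain no $\dagger$, and they determine the run up to and including the decision to use $z$ for the $(n_x+1)$-th time. Consequently,
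$$\mathbf P_\nu(U_z)=\beta\Lambda_\nu\mathbf Q(U_z),\qquad\mathbf P_\nu(O_z)=\beta\Lambda_\nu\mathbf Q(O_z),\tag{9}$$
and $O_z$ is independent of entry $n_x+1$ of stack $z$.

*Step 4: If $\mathbf Q(U_z)\ge c$, then (a) holds.* Take $\mu=\mu_{\sigma,z}$. By (5), (7) and (9),
$$\mathbf P_\mu(U_z)\ge c\,e^{-\eta t}e^{-(1+\eta)^2t}\ge c\,e^{-(1+4\eta)t}\ge c\,m^{-5}.$$

Every action $y'\ne y$ has $\Delta_\mu(x,y')>0$. Otherwise some stationary policy avoiding $z$ would have zero gaps, and hence gain $g_\mu^*>g$. This contradicts Lemma 2.

Every row of $\mu$ gives $x$ probability at least $c$. Except with probability $e^{-cm}$, at least $cm$ of the cycles in $[m/4,m/2]$ therefore start in $x$. On $U_z$, at most $n_x=O(\ln m)$ of them use $z$. This proves (a).

*Step 5: If $\mathbf Q(O_z)\ge c$, then (b) holds.* Let $p'$ follow $p$, except that on $H$ it starts $\pi_\sigma$ after cycle $\tau$. Since $H\subseteq T$, every $\nu$ satisfies
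$$V_{1h}^{p\nu}-V_{1h}^{p'\nu}\le\beta\Lambda_\nu\max R_{h'}^{\pi_\sigma\nu}\le\beta\Lambda_\nu h.\tag{10}$$
The maximum is over $h'\le h$ and initial states in $S$. This gives the bound $-\beta h$. Now let $h\le m^2$.

*Gains.* Write $n=n_x$. For $j\ge m$, obtain the *trap* $\nu^j$ from $\rho_\sigma$ by setting
$$\nu^j_z:=\Big(1-\frac1n\Big)B+\frac1ne_\dagger,\qquad\nu^j_{(\dagger,y')}:=(1-j^{-3})e_\dagger+j^{-3}e_1\quad\text{for all }y'.$$
These are distinct rational ergodic MDPs, computable from $(n,j)$. Dominance gives
$$\sum_{j\ge m}w_{\nu^j}\ge c\,2^{-K(n)}\varepsilon(m)\ge c\,t^{-2}\varepsilon(m).\tag{11}$$

Here $\Lambda_{\nu^j}=(1-1/n)^n\ge1/4$. By (9), with probability at least $c\beta/n$ the event $O_z$ occurs and the next use of $z$ after $\tau$ leads to $\dagger$. The agent then stays in $\dagger$ through cycle $m$ with probability at least $1/2$.

Condition on a history in $H$ with $\tau\le h$. Lemma 3(ii) applies to $\nu^j$, so after $\tau$ the policy $p'$ earns at least $g(h-\tau)-C(m+h)m^{-1/4}$. By (T2) and (1), $p$ earns at most $g(h-\tau)+C$, minus $g-s$ times the expected number of remaining cycles that start in $\dagger$. Hence
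$$V_{1h}^{p'\nu^j}-V_{1h}^{p\nu^j}\ge\beta\Big[c\,\frac mt\,\mathbf 1_{h\ge m}-C(m+h)m^{-1/4}\Big].\tag{12}$$

*Losses.* Every other $\nu\in\mathcal M$ belongs to one of the following groups. We bound the weighted loss of each group by (10).

1. Lemma 3 applies to $\nu$. The loss is at most $C\beta(m+h)m^{-1/4}$.
2. $\nu$ has an entry in $(m^{-3},\theta)$. The loss is at most $\beta hW(m)$.
3. $\nu$ is not tame. By (6) and (7), $\Lambda_\nu\le e^{-t}$. The loss is at most $\beta he^{-t}$.
4. $\nu$ has an entry in $(0,\theta)$, and some row over $S\times\mathcal Y$ is more than $\delta/2$ from that of $\rho_\sigma$. Pinsker's inequality gives $\Lambda_\nu\le e^{-n_0\delta^2/8}\le e^{-\kappa t}$, with $\kappa:=\alpha\delta^2/8$. The loss is at most $\beta hL(m)e^{-\kappa t}$.

Combining these bounds with (11) and (12) proves (b). ∎

## 5 Speed of Policy $p^\xi$ w.r.t. Average Value

**Theorem 1 (Speed w.r.t. average value).**

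*(i) For every Occam prior and every $\mu\in\mathcal M$,*
$$\tfrac1mR_m^{p_m^\xi\mu}\le\frac C{w_\mu}\,\varepsilon(m).$$

*(ii) For every $\eta>0$ there is a finite set $\mathcal F$ of rational ergodic MDPs such that, for every Occam prior and all sufficiently large regular $m$,*
$$\max_{\mu\in\mathcal F}\ \tfrac1mR_m^{p_m^\xi\mu}\ge\varepsilon(m)^{1+\eta}.$$

*(iii) There are a finite set $\mathcal F$ of rational ergodic MDPs and an exponent $A$ such that, for every dominant prior, the bound in (ii) holds with $\varepsilon(m)^A$ on the right.*

Parts (i) and (ii) show that the value difference relation gives the correct exponent for Occam weights. By Lemma 1(iii), the horizons omitted from the lower bounds are confined to a sparse set of scales.

**Proof:** (i) Apply (3) with UCRL2. An environment without an entry in $(0,\theta)$ has diameter at most $|\mathcal X|m^{1/8}$, and hence regret $O(m^{3/4})$ by (2). The remaining environments contribute at most $mL(m)$. Lemma 1(i) and (ii) complete the proof.

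(ii) We may assume $\eta<1$. Write $\varepsilon=\varepsilon(m)$ and take $t:=(1+\eta)\ln(1/\varepsilon)$. By Lemma 1, $t\to\infty$ and eventually $t\le\ln m$. For regular $m$,
$$\omega\le\varepsilon^2+m^{-1/4}+\varepsilon^{1+\eta}+C\varepsilon^{1+\kappa}=o(\varepsilon t^{-3}).$$

Apply Lemma 4 to $p_m^\xi$, extended arbitrarily beyond cycle $m$. For large $m$, alternative (b) with $h=m$ contradicts Bayes optimality. So (a) holds, and (1) gives, for some $\mu\in\mathcal F_\eta$,
$$\tfrac1mR_m^{p_m^\xi\mu}\ge c\,\varepsilon^{(1+\eta)(1+4\eta)}-C/m\ge\varepsilon^{1+10\eta}.$$
Finally, replace $\eta$ by $\eta/10$.

(iii) Take $\eta=\frac12$, $A_0:=2\max\{1,1/\kappa\}$ and $t:=A_0\ln(1/\varepsilon)$. The trivial bound $L(m)\le1$ now suffices for $\omega=O(\varepsilon^2)=o(\varepsilon t^{-3})$. The same argument gives the claim with $A=3A_0+1$. ∎

**Corollary 1 (No computable rate).** *For every dominant prior there is a rational ergodic MDP $\mu$ such that, for every computable rate $\psi$,*
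$$\limsup_{m\to\infty}\frac{R_m^{p_m^\xi\mu}}{m\,\psi(m)}=\infty.$$

**Proof:** There are infinitely many regular horizons, and $\mathcal F$ is finite. So one $\mu\in\mathcal F$ attains the bound of Theorem 1(iii) infinitely often. By Lemma 1(i), $\varepsilon(m)^A/\psi(m)\to\infty$. ∎

Exact optimization is not essential. In both lower bounds, alternative (b) improves the average mixture value by at least a fixed power of $\varepsilon(m)$. The bounds therefore hold for any deterministic policies whose average mixture value is within a computable rate of the optimum.

## 6 Speed of Policy $p^\xi$ w.r.t. Discounted Value

We use the example $\gamma_i=i^{-2}$ of [Hut02], with $\Gamma_k=\sum_{i\ge k}\gamma_i$. The value $V_{k\gamma}^{p\nu}$ is the conditional expectation of $\Gamma_k^{-1}\sum_{i\ge k}\gamma_ir(x_i)$, given the history before cycle $k$. A single deterministic policy $p^\xi$ maximizes $V_{k\gamma}^{p\xi}$ after every history.

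Hutter's discounted theorem gives convergence along arbitrary action histories. Fix any action $y^\circ$ and take the action history $y^\circ y^\circ\cdots$. Define
$$\bar R_k^\mu:=\mathbf E_\mu\big[V_{k\gamma}^{*\mu}-V_{k\gamma}^{p^\xi\mu}\big],$$
where the expectation is over the past states.

**Theorem 2 (Speed w.r.t. discounted value).** *For an Occam prior, $\bar R_k^\mu\le C\varepsilon(k)/w_\mu$ for all $\mu\in\mathcal M$. With $\mathcal F$ as in Theorem 1(ii),*
$$\max_{\mu\in\mathcal F}\bar R_k^\mu\ge\varepsilon(k)^{1+\eta}$$
*whenever $4k$ is sufficiently large and regular. For a dominant prior, the lower bound holds with the set $\mathcal F$ and exponent $A$ of Theorem 1(iii).*

**Proof:** Put $m=4k$ and $\lambda_h:=(\gamma_h-\gamma_{h+1})/\Gamma_k$ for $h\ge k$. Then $V_{k\gamma}=\sum_h\lambda_hV_{kh}$, where $V_{kh}$ is the conditional expected reward in cycles $k,\dots,h$. Since $\lambda_h$ has order $k/h^3$,
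$$\sum_{h\ge m}\lambda_h\ge\frac cm,\qquad\sum_{h\ge k}\lambda_h(m+h)\le C,\qquad\sum_{h>m^2}\lambda_hh\le\frac Cm.\tag{13}$$

For the upper bound, start UCRL2 at cycle $k$. Its discounted regret in $\nu$ is at most $q_\nu$ after every history, where by (2) and (13) we may take $q_\nu=Cm^{-1/4}$ if $\nu$ has no entry in $(0,\theta)$, and $q_\nu=1$ otherwise. The discounted value difference relation [Hut02, Lemma 3] gives
$$V_{k\gamma}^{*\mu}-V_{k\gamma}^{p^\xi\mu}\le\sum_\nu\frac{w_\nu\,\nu(x_{<k}|y_{<k})}{w_\mu\,\mu(x_{<k}|y_{<k})}\,q_\nu.$$
Each likelihood ratio has $\mu$-expectation at most one. So $w_\mu\bar R_k^\mu\le Cm^{-1/4}+L(m)\le C\varepsilon(k)$.

For the lower bound, let $p$ play $y^\circ$ before cycle $k$ and follow $p^\xi$ from then on. Apply Lemma 4 with $t$ as in the proof of Theorem 1. In alternative (b), $p'$ also plays $y^\circ$ before cycle $k$, because $|\mathcal Y|\ge2$. By (13), for large regular $m$,
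$$\mathbf E_\xi\big[V_{k\gamma}^{p'\xi}-V_{k\gamma}^{p^\xi\xi}\big]=\sum_{h\ge k}\lambda_h\big(V_{1h}^{p'\xi}-V_{1h}^{p\xi}\big)\ge\beta\big[c\,\varepsilon(m)t^{-3}-C\omega\big]>0.$$
This contradicts the optimality of $p^\xi$, so (a) holds for some $\mu$. Compare $p$ from cycle $k$ on with a stationary policy that has zero gaps in $\mu$. By (1) and (13),
$$\bar R_k^\mu\ge\sum_{h\ge k}\lambda_h\Big(\mathbf E_\mu\sum_{i=k}^h\Delta_\mu(x_{i-1},y_i)-C\Big)\ge c\,e^{-(1+4\eta)t}-C/m.$$
Conclude as in Theorem 1, using $\varepsilon(4k)\ge c\,\varepsilon(k)$. ∎

## 7 Environments without Avoidable States

Traps in the prior do not slow down learning in every environment. In the MDPs of $\mathcal F_\eta$ the agent can avoid $\dagger$, and so may never learn that $\dagger$ is harmless. Some such possibility is necessary.

**Theorem 3 (Fast convergence for every prior).** *Let $\mathcal M$ be any countable class of MDPs on $\mathcal X,\mathcal Y$, with any positive weights. Suppose every deterministic stationary policy makes $\mu\in\mathcal M$ an irreducible chain. Then, for $m\ge2$,*
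$$R_m^{p_m^\xi\mu}\le\frac{C_\mu}{w_\mu}\sqrt{m\ln m}.$$

**Proof:** We may take $m$ large. Let $a$ be the least positive entry of $\mu$. Choose $n=O(\ln m)$ so that, in every MDP, with probability at least $1-1/m$ all frequencies among the first $n$ entries of all stacks are within $a/4$ of their probabilities.

Let $p'$ follow $p_m^\xi$ for $\ell=\lceil\sqrt m\rceil$ cycles. Draw an edge $x\to x'$ if some pair $(x,y)$ has been used at least $n$ times and $x'$ has frequency at least $a/2$ among its first $n$ outcomes. If this graph is strongly connected, $p'$ switches to UCRL2. Otherwise it continues with $p_m^\xi$.

If the entries of $\nu$ of size at least $a/4$ connect all states, then $D_\nu\le C_\mu$, and (2) bounds the loss from switching. If they do not, the switch has probability at most $1/m$. Thus, for every $\nu$,
$$V_{1m}^{p_m^\xi\nu}-V_{1m}^{p'\nu}\le C_\mu\sqrt{m\ln m}.\tag{14}$$

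In $\mu$, every policy reaches any given state within $|\mathcal X|$ cycles with probability at least $a^{|\mathcal X|}$. To see this, start with the target state and repeatedly add the states from which every action enters the current set with positive probability. If this process stopped before exhausting $\mathcal X$, some stationary policy would never leave the complement, contrary to irreducibility.

With probability at least $1-1/m$, every state therefore has an action that is used $n$ times in the first $\ell$ cycles. These actions form an irreducible chain, so the switch occurs with probability at least $1-2/m$. Hence $R_m^{p'\mu}\le C_\mu\sqrt{m\ln m}$.

Finally, Bayes optimality and (14) give $w_\mu\big(V_{1m}^{p'\mu}-V_{1m}^{p_m^\xi\mu}\big)\le C_\mu\sqrt{m\ln m}$. Adding the two bounds proves the theorem. ∎

## 8 Conclusions

**Summary:** With Occam weights on ergodic MDPs, $p^\xi$ self-optimizes at speed $\varepsilon(m)$, and the exponent cannot be improved. For every dominant prior, it has no computable rate in some fixed rational environment. In the construction, an unlucky start makes a good action look bad, and the remaining possibility of a long trap keeps the agent from correcting the mistake.

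**Choice of weights:** By (2) and (3), any prior with $\sum_\nu w_\nu D_\nu<\infty$ gives regret $O(\sqrt{m\ln m})$ in every environment of its class. An example is $w_\nu\propto2^{-K(\nu)}/D_\nu$. Corollary 1 shows that some departure from Occam's razor is unavoidable. To learn at a computable rate in all rational ergodic MDPs, a prior over ergodic MDPs must give some of them an arbitrarily small fraction of their Occam weight.

**Outlook:** Our lower bounds require an intermediate reward value and leave out the irregular horizons. We do not know whether either restriction can be removed. Theorem 2 concerns an imposed action history. It remains open whether the speed of the discounted policy along its own history depends on the universal machine.
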